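# Bayesian Optimization with the Wrong Lengthscales

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantees of GP-UCB require the objective to lie in the function space of the kernel. For the Gaussian kernel, this fails when the lengthscales are too long. Berkenkamp, Schoellig and Krause (2019) therefore enlarge the function class in two ways at once: they inflate the norm bound and they shorten the lengthscales. We ask whether the second step is needed. In one dimension it never is. Unmodified GP-UCB with any fixed lengthscale almost surely satisfies its well-specified regret bound, up to a factor that tends to one. The same holds in every dimension for objectives with finitely many critical points, and hence for generic objectives. In two or more dimensions, however, there are exceptions. On every box, and for an arbitrarily small lengthscale error, we construct an objective on which GP-UCB has linear regret with probability arbitrarily close to one, even if the norm bound is inflated by a power of $\log t$.

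## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) to decide where to evaluate an expensive function. Its guarantees assume that the function has bounded norm in the reproducing kernel Hilbert space (RKHS) of the GP's kernel, although neither the norm nor the right lengthscales are known in practice. The A-GP-UCB algorithm of Berkenkamp et al. (2019) multiplies the norm bound by a growing factor $b(t)$ and divides the lengthscales by a growing factor $g(t)$. Its analysis lets both diverge, and its regret bound pays for both.

That paper also introduces a weight that shifts the scaling from $g$ to $b$. In this paper, we study the end of this tradeoff that its theory leaves out: $g\equiv1$. For Matérn kernels little happens there, since all lengthscales give the same function space. For the Gaussian kernel, the objective may lie outside every norm ball of the model, so the true function class is never reached. We determine in which dimensions the algorithm converges regardless.

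**Related work.** Srinivas et al. (2012) and Chowdhury and Gopalan (2017) analyze GP-UCB with known hyperparameters. Wang and de Freitas (2014) and Berkenkamp et al. (2019) shorten the lengthscales over time. Ziomek et al. (2024) balance several lengthscales, which reduces the overhead in the regret bound from a power of $g(t)$ to order $\log g(t)$. H. Wang (2026) proves that GP-UCB with maximum likelihood estimates is no-regret on Matérn sample paths. That proof uses the equivalence of Matérn models at different lengthscales, which has no Gaussian counterpart.

A second line of work allows objectives outside the model. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) widen the confidence intervals according to a uniform approximation error. Liu et al. (2023) show that linear bandits tolerate errors proportional to the suboptimality gap. Our approximation is similar in spirit, but it is exact at every critical point, since we cannot assume that the algorithm approaches the maximum. Ben Yahmed et al. (2026) show that curvature of the action set can make LinUCB work without valid confidence sets.

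The closest negative results concern noise-free expected improvement. Bull (2011) shows that it can fail with estimated hyperparameters. Yarotsky (2013) shows that with a fixed Gaussian kernel its queries need not be dense, so that it fails on some smooth functions. The underlying reason is that Gaussian kernels extrapolate confidently into unvisited regions (Vazquez and Bect, 2010; Karvonen and Oates, 2026). Hiding a compactly supported bump in such a region does not help here, because our objective must be entire. In addition, GP-UCB has a diverging exploration parameter that we need to overcome.

**Our contribution.** For GP-UCB with fixed and possibly wrong lengthscales, we:

- Prove the well-specified regret bound, with overhead $1+o(1)$, for all objectives in one dimension and for generic objectives in every dimension;
- Show that in every dimension $d\ge2$, an arbitrarily small lengthscale error can cause linear regret;
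- Give a growth rate for $b(t)$ that rules out such failures, and extend the positive result to lengthscales estimated online from a finite set.

Sec. 2 states the problem and Sec. 3 collects background. Sec. 4 contains the results and the ideas behind them, and Sec. 5 concludes. All proofs are in the appendix.

## 2 Problem Statement

We maximize a function $f$ over a box $\mathcal D=\prod_{j=1}^d[-\rho_j,\rho_j]$ with $\rho_j>0$. At iteration $t$ we select $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. The noise is conditionally $\sigma$-sub-Gaussian, with $\sigma>0$ known.

**Regret.** The cumulative regret is $R_t=\sum_{i\le t}(\max_{\mathcal D}f-f(x_i))$. An algorithm is no-regret if $R_t/t\to0$.

**Regularity assumptions.** Let $\mathcal H_\theta$ be the RKHS of the Gaussian kernel
$$k_\theta(x,x')=\exp\Big(-\sum_j\frac{([x]_j-[x']_j)^2}{2[\theta]_j^2}\Big).$$
The objective lies in $\mathcal H_\theta$ for an unknown $\theta$, while the algorithm uses a guess $\theta_0$. After rescaling the box, we may assume $\theta_0=(1,\dots,1)$. We write $\mathcal H$ and $\|\cdot\|$ for the space and norm of the guess.

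Our positive results hold on a larger class $\mathcal E$. It consists of the real functions that extend to entire functions with $|f(\zeta)|\le Ce^{C|\zeta|^2}$ on $\mathbb C^d$, for some $C$. It contains every $\mathcal H_\theta$ and all polynomials.

We call $x\in\mathcal D$ a *critical point* if $\partial_jf(x)=0$ for every $j$ with $|[x]_j|<\rho_j$. Every maximizer is critical, including those on the boundary.

## 3 Background

### 3.1 Gaussian processes

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ observations, for the zero-mean GP with kernel $k_{\theta_0}$ and noise variance $\sigma^2$. With $K_t$ the kernel matrix, the mutual information is $I_t=\frac12\log\det(\mathrm{Id}+\sigma^{-2}K_t)$. We abbreviate $\tau_t=\sigma_t(x_{t+1})$.

The space $\mathcal H_\theta$ consists of the functions $\exp(-\sum_j[x]_j^2/(2[\theta]_j^2))F(x)$, where $F$ is entire, real on $\mathbb R^d$, and square integrable on $\mathbb C^d$ against $\exp(-\sum_j|[\zeta]_j|^2/[\theta]_j^2)$ (Bargmann, 1961; Steinwart et al., 2006). For $h=e^{-|x|^2/2}F\in\mathcal H$ with $F=\sum_ac_a\zeta^a$,
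$$\|h\|^2=\pi^{-d}\int_{\mathbb C^d}|F|^2e^{-|\zeta|^2}=\sum_aa!\,c_a^2,\qquad |F(\zeta)|\le\|h\|e^{|\zeta|^2/2}.\tag{1}$$
If $\theta\le\theta_0$ elementwise, then $\mathcal H\subset\mathcal H_\theta$ (Bull, 2011, Lemma 4).

### 3.2 Learning functions outside the RKHS

For $h\in\mathcal H$, define $\|h\|_{(t)}^2=\|h\|^2+\sigma^{-2}\sum_{i\le t}h(x_i)^2$. The following standard facts hold for any adaptive choice of inputs and any $f$.

**Lemma 1.**

(a) $\sigma_t(x)=\max\{h(x):\|h\|_{(t)}\le1\}$.

(b) With $C_1=8/\log(1+\sigma^{-2})$, we have $4\tau_t^2\le C_1(I_{t+1}-I_t)\le4$. Moreover, $\frac12\log(1+t/\sigma^2)\le I_t=\mathcal O((\log t)^{d+1})$.

(c) Almost surely, for all large $t$ and simultaneously for all $h\in\mathcal H$,
$$\|\mu_t-h\|_{(t)}\le\|h\|+\sigma^{-1}\Big(\sum_{i\le t}(f-h)(x_i)^2\Big)^{1/2}+\tfrac32\sqrt{I_t}.$$

## 4 GP-UCB with Fixed Lengthscales

Fix $B_0>0$, $\delta\in(0,1)$ and a deterministic nondecreasing function $b\ge1$. With $g\equiv1$, A-GP-UCB becomes
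$$x_{t+1}\in\operatorname*{argmax}_{x\in\mathcal D}\ \mu_t(x)+\beta_t^{1/2}\sigma_t(x),\qquad\beta_t^{1/2}=b(t)B_0+4\sqrt{I_t+1+\ln(1/\delta)}.\tag{2}$$
Ties are broken by any fixed measurable rule. The choice $b\equiv1$ is ordinary GP-UCB.

Berkenkamp et al. write $4\sigma$ in place of $4$. We drop the factor $\sigma$ because the noise term in Lemma 1(c) does not scale with it. Any constant larger than $4$ works equally well.

**Theoretical analysis.** For a well-specified model, the standard regret bound is $\sqrt{C_1t\beta_tI_t}$. Our first result is that this bound usually survives a wrong choice of $\theta_0$ and $B_0$.

**Theorem 1.** Let $f\in\mathcal E$ have finitely many critical points in $\mathcal D$. Then, for all $\theta_0$, $B_0$ and $b$, algorithm (2) almost surely satisfies
$$R_t\le(1+o(1))\sqrt{C_1t\beta_tI_t}.\tag{3}$$
In particular, $b\equiv1$ gives $R_t=\mathcal O(\sqrt t\,(\log t)^{d+1})$.

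**Corollary 1.** If $d=1$, then (3) holds for every $f\in\mathcal E$. For any $d$ and $f\in\mathcal E$, it holds for the objective $f(x)+a^{\mathrm T}x$ for Lebesgue-almost every $a\in\mathbb R^d$.

The idea is as follows. To fit $f$ at $t$ arbitrary inputs, a function in $\mathcal H$ may need a norm far above $\beta_t^{1/2}$. But the inputs are not arbitrary. Even with invalid confidence intervals, a maximizer of the upper confidence bound with small posterior variance is nearly a critical point of $f$. Near finitely many points, $f$ is cheap to fit. A cheaper fit in turn forces the inputs closer to the critical points. Together, these two estimates show that the required norm is eventually negligible compared with $\beta_t^{1/2}$.

Our second result is that the condition on critical points cannot be dropped when $d\ge2$. It applies to schedules with
$$b(t^2)\le Cb(t)\quad\text{for some }C\text{ and all }t.\tag{4}$$
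These include $b\equiv1$ and all powers of $\log(e+t)$.

**Theorem 2.** Let $d\ge2$, let $b$ satisfy (4), and let the noise be independent $\mathcal N(0,\sigma^2)$. For every $\theta\le\theta_0$ with $\theta\ne\theta_0$ and every $\varepsilon\in(0,1)$, there is an $f\in\mathcal H_\theta$ with $\max_{\mathcal D}f\ge1$ such that algorithm (2) satisfies
$$\Pr\big(f(x_t)\le\varepsilon\text{ for all }t\ge1\big)\ge1-\varepsilon.$$
On this event, $R_t\ge(1-\varepsilon)t$ for all $t$.

The failure is due to the lengthscales. A wrong norm bound cannot cause it: since $\beta_t\to\infty$, Lemma 1(c) makes the confidence intervals eventually valid for every $f\in\mathcal H$.

Theorem 2 rests on a fact about the well-specified case. Although $\beta_t\to\infty$, GP-UCB can stop exploring most of the domain for good.

**Proposition 1.** Let $d\ge2$, let $b$ satisfy (4), and let $q\ge2$ be even. There is an entire function $\psi$, real on $\mathbb R$ and with $|\psi(s)|\le Ce^{|s|^2/(2q)}$, for which the following holds. The function $u(x)=[x]_2\,\psi([x]_1)-1$ takes both signs on $\mathcal D$, and
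$$f_0(x)=-e^{-|x|^2/2}u(x)^q$$
belongs to $\mathcal H$. When (2) is run on $f_0$, almost surely $u(x_{t+1})^q\le t^{-1/(4q)}$ for all large $t$.

The maximizers of $f_0$ form a ridge $Z=\{u=0\}\cap\mathcal D$. The algorithm has to locate this ridge separately in about $(\log t)^{d-1}$ places. In doing so, it learns how fast $f_0$ falls off across the ridge more accurately than it needs to.

We choose $\psi$ to grow almost as fast as $f_0\in\mathcal H$ allows. Any function in $\mathcal H$ that vanishes to order $q$ on $Z$ is then $f_0$ times a polynomial of bounded degree in the first coordinate. This lets the GP carry its surplus accuracy from the ridge to the whole box. A slightly shorter lengthscale leaves room for one more factor of $u$, and the algorithm does not detect the resulting perturbation.

### 4.1 Choosing the scaling function $b(t)$

A sufficiently fast $b(t)$ does replace $g(t)$. The next statement is a short consequence of Taylor approximation and the enlarged confidence intervals of Bogunovic and Krause (2021).

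**Proposition 2.** If $\log b(t)\cdot\log\log t/\log t\to\infty$, then (3) holds almost surely for every $f\in\mathcal E$ and every $d$.

Such a $b$ can be $t^{o(1)}$, which gives regret $t^{1/2+o(1)}$ without changing the kernel. By Theorem 2, no power of $\log t$ suffices when $d\ge2$.

### 4.2 Practical Considerations and Discussion

**Online inference.** Berkenkamp et al. conjecture that the growth of $\beta_t$ helps GP-UCB escape from poor lengthscale estimates. The proof of Theorem 1 gives a result of this kind that assumes nothing about the estimator.

**Corollary 2.** Let $f$ be as in Theorem 1 and let $b\equiv1$. Suppose that at each iteration an arbitrary data-dependent rule selects the lengthscales from a fixed finite set, and that $\mu_t$, $\sigma_t$ and $I_t$ in (2) are computed with them. Then $R_t=\mathcal O(\sqrt t\,(\log t)^{d+1})$ almost surely.

**General discussion.** The bounds of Berkenkamp et al. (2019) and Ziomek et al. (2024) exceed the well-specified rate by a diverging factor, and (3) with $b\equiv1$ does not. On the other hand, their bounds are stated for finite $t$, whereas ours is asymptotic and not uniform in $f$. Since $\beta_t$ grows slowly, the initial phase can be very long, and adapting the lengthscales may well shorten it. Conversely, Theorem 2 concerns worst-case guarantees. By Corollary 1, its objectives are exceptional.

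## 5 Conclusion and Future Work

With the Gaussian kernel on a box, ordinary GP-UCB is no-regret under every lengthscale error if and only if $d=1$. In higher dimensions, failure requires infinitely many critical points, and a ridge of them can cause it.

We have not determined the slowest growth of $b(t)$ that protects against all objectives when $d\ge2$. Our results place it above the powers of $\log t$ and no higher than the rates of Proposition 2. It also remains open whether Corollary 2 extends to a continuum of lengthscales.

## Appendix A. Proof of the Regret Bounds

Throughout, $\alpha_t=\beta_t^{1/2}$. This sequence is nondecreasing, and $\alpha_t\ge4\sqrt{I_t+1}\to\infty$. The constants $c,C>0$ may depend on the problem and on the sample path, but not on $t$.

**Proof of Lemma 1.** The posterior covariance is the reproducing kernel for $\|\cdot\|_{(t)}$, which gives (a). Part (b) follows from Lemmas 5.3 and 5.4 and Theorem 5 of Srinivas et al. (2012), together with $\det(\mathrm{Id}+A)\ge1+\operatorname{tr}A$ for $A\succeq0$.

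For (c), the normal equations give, for every $v\in\mathcal H$,
$$\langle\mu_t-h,v\rangle_{(t)}=-\langle h,v\rangle+\sigma^{-2}\sum_{i\le t}(f-h)(x_i)v(x_i)+\sigma^{-2}\sum_{i\le t}\epsilon_iv(x_i).$$
We bound the first two terms by Cauchy–Schwarz. By the self-normalized inequality of Abbasi-Yadkori (2012, Ch. 3), with probability at least $1-\delta'$ the last term is at most $\|v\|_{(t)}\sqrt{2I_t+2\ln(1/\delta')}$ for all $t$ and $v$. Since $I_t\to\infty$, the root is eventually below $\frac32\sqrt{I_t}$. Now let $\delta'\to0$. ∎

We measure how far a point is from being critical by
$$\phi(x)=\sum_j(\rho_j^2-[x]_j^2)^2\,(\partial_jf(x))^2.$$
The zero set of $\phi$ in $\mathcal D$ is the set $\mathcal C$ of critical points.

**Lemma 2.** For $f\in\mathcal E$ there are $A>1$ and $h_n\in\mathcal H$, $n\ge1$, with $\|h_n\|\le A^n$ and $|f-h_n|\le A^nn^{-n/2}$ on $\mathcal D$. If $\mathcal C$ is finite, we can also arrange that
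$$|f-h_n|+|\nabla(f-h_n)|\le A^nn^{-n/2}\phi\quad\text{on }\mathcal D.$$

**Proof.** The function $F=e^{|x|^2/2}f$ belongs to $\mathcal E$. Cauchy's estimate on the polydisc of radius $\sqrt{|a|}$ bounds its Taylor coefficients by $|c_a|\le C^{|a|+1}|a|^{-|a|/2}$. Let $F_n$ be its Taylor polynomial of degree $n-1$. By (1) and $a!\le|a|^{|a|}$, the function $e^{-|x|^2/2}F_n$ has norm at most $C^n$. On $\mathcal D$, the remainder $F-F_n$ and its derivatives up to any fixed order are at most $C^nn^{-n/2}$. This proves the first claim.

Now let $\mathcal C$ be finite. The Łojasiewicz inequality (Bierstone and Milman, 1988, Thm. 6.4) states the following. If two continuous subanalytic functions on a compact subanalytic set satisfy $\phi^{-1}(0)\subset g^{-1}(0)$, then $|g|^K\le C|\phi|$ for some $K$ and $C$. Hence $\operatorname{dist}(x,\mathcal C)^K\le C\phi(x)$ on $\mathcal D$ for some integer $K$.

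Add to $F_n$ a Hermite interpolant that matches $F-F_n$ to order $K$ at each point of $\mathcal C$. It can be chosen with fixed degree and with coefficients at most $C^nn^{-n/2}$. By Taylor's theorem, the new remainder and its gradient are at most $C^nn^{-n/2}\operatorname{dist}(x,\mathcal C)^K$. Multiplying by $e^{-|x|^2/2}$ finishes the proof. ∎

The next lemma does not require valid confidence intervals.

**Lemma 3.** Let $M\ge\alpha_t$, and let $h\in\mathcal H$ satisfy $\|h\|\le M$ and $\|\mu_t-h\|_{(t)}\le M$. If both points $x_\pm=x_{t+1}\pm\sqrt{\tau_t}\,e_j$ lie in $\mathcal D$, then $|\partial_jh(x_{t+1})|\le CM^2\sqrt{\tau_t}$.

**Proof.** We have $\|\mu_t\|\le2M$. By (1), the second derivatives of $h$ and $\mu_t$ are therefore at most $CM$ on $\mathcal D$. Comparing the acquisition function at $x_{t+1}$ with its values at $x_+$ and $x_-$ gives
$$\alpha_t\big(\sigma_t(x_+)+\sigma_t(x_-)-2\tau_t\big)\le2\mu_t(x_{t+1})-\mu_t(x_+)-\mu_t(x_-)\le CM\tau_t.$$
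Hence $\sigma_t(x_\pm)\le CM\tau_t$. Using $|\mu_t-h|\le M\sigma_t$ and the same comparison again,
$$h(x_\pm)\le\mu_t(x_\pm)+CM^2\tau_t\le\mu_t(x_{t+1})+\alpha_t\tau_t+CM^2\tau_t\le h(x_{t+1})+CM^2\tau_t.$$
A Taylor expansion now gives $\pm\sqrt{\tau_t}\,\partial_jh(x_{t+1})\le CM^2\tau_t$. ∎

**Proof of Theorem 1.** Let $W_t=W_0+\sum_{i\le t}\phi(x_i)^2$, where $W_0$ is a large constant. Let $n_t$ be the least integer $n\ge1$ with $n^n\ge W_t$, and set $\Lambda_t=(1+\sigma^{-1})A^{n_t}$. Since $(n_t-1)^{n_t-1}<W_t$,
$$\Lambda_t\le C_\varepsilon W_t^\varepsilon\quad\text{for every }\varepsilon>0.\tag{5}$$
At iteration $t$ we use $h=h_{n_t}$. By Lemmas 2 and 1(c), for all large $t$,
$$|f-h|+|\nabla(f-h)|\le\Lambda_tW_t^{-1/2}\phi,\qquad\|\mu_t-h\|_{(t)}\le\Lambda_t+\tfrac38\alpha_t.\tag{6}$$

Apply Lemma 3 with $M=\Lambda_t+\alpha_t$. In any coordinate $j$ to which it does not apply, $\rho_j^2-[x_{t+1}]_j^2\le2\rho_j\sqrt{\tau_t}$. Combining the coordinates yields
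$$\sqrt{\phi(x_{t+1})}\le C(\Lambda_t+\alpha_t)^2\sqrt{\tau_t}+C'\Lambda_tW_t^{-1/2}\phi(x_{t+1}),$$
where $C'$ depends only on $\mathcal D$. The function $\phi$ is bounded, so by (5) we can choose $W_0$ such that the last term is at most half of the left side. Taking fourth powers and summing with Lemma 1(b) gives
$$W_t\le C+C(\Lambda_t+\alpha_t)^8I_t\le C\big(W_t^{1/2}+\alpha_t^8\big)\alpha_t^2.$$
Here we used (5) with $\varepsilon=1/16$. It follows that $W_t\le C\alpha_t^{10}$. By (5) again, $\Lambda_t\le C\alpha_t^{1/2}$.

Thus (6) implies $|\mu_t-h|\le\alpha_t\sigma_t$ for all large $t$. A maximizer $x^*$ is critical, so $h(x^*)=f(x^*)$. Therefore
$$f(x^*)\le\mu_t(x_{t+1})+\alpha_t\tau_t\le f(x_{t+1})+2\alpha_t\tau_t+\Lambda_tW_t^{-1/2}\phi(x_{t+1}).$$
By Cauchy–Schwarz and Lemma 1(b), $\sum_{i<t}2\alpha_i\tau_i\le\sqrt{C_1t\beta_tI_t}$. Since $W_t$ has bounded increments, $\sum_{i<t}\phi(x_{i+1})^2/W_i\le C\log W_t$. So the last terms sum to at most $C\Lambda_t\sqrt{t\log W_t}=o(\alpha_t\sqrt t)$. The finitely many early iterations contribute a constant. ∎

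**Proof of Corollary 1.** If $d=1$, then either $f$ is constant and $R_t=0$, or the analytic function $f'$ has finitely many zeros in $\mathcal D$.

For general $d$, apply Sard's theorem to the tangential gradient of $f$ on the affine hull of each face of $\mathcal D$, including $\mathcal D$ itself. For almost every $a$, the tangential part of $-a$ is a regular value. Its preimage is then closed and discrete, so it meets the face in a finite set. ∎

**Proof of Proposition 2.** Let $n$ be the least integer with $n^n\ge t$, and use $h_n$ from the first claim of Lemma 2. Then
$$(1+\sigma^{-1})A^n=\exp(\mathcal O(\log t/\log\log t))=o(\alpha_t).$$
By Lemma 1(c), $|\mu_t-h_n|\le\alpha_t\sigma_t$ for large $t$. The regret of $x_{t+1}$ is thus at most $2\alpha_t\tau_t+2A^n/\sqrt t$. Summing gives (3). ∎

**Proof of Corollary 2.** Lemmas 1 to 3 hold for each of the finitely many kernels, with common constants. We follow the proof of Theorem 1, using the kernel that is active at each iteration.

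The sum of the active variances $\tau_i^2$ is at most a constant times the sum of the kernels' mutual informations. Hence $W_t\le C(\log t)^{5(d+1)}$, and (5) gives $\Lambda_t\le C(\log t)^{1/4}$. Every kernel has $\alpha_t\ge c\sqrt{\log t}$, so the last paragraph of that proof applies. ∎

## Appendix B. Proof of the Lower Bound

We write $x=(s,w,z)$ with $s,w\in\mathbb R$ and $z\in\mathbb R^{d-2}$. The variable $v=(s,z)$ ranges over a box $\mathcal D'\subset\mathbb R^{d-1}$. Let $J=[-\rho_1,\rho_1]$.

We use the two-constants theorem (Ransford, 1995) in the following form. Let $G$ be holomorphic with $|G|\le1$ on a bounded domain, and let $|G|\le\varepsilon$ on a compact interval inside it. Then $|G|\le\varepsilon^{\omega}$, where $\omega>0$ is the harmonic measure of the interval.

### B.1 Construction of the ridge

**Lemma 4.** There is an absolute constant $\kappa$ with the following property. For every even $q\ge2$ and every $n\ge1$, there are an entire function $\psi$, real on $\mathbb R$, and radii $S_k\uparrow\infty$ with $S_{k+1}\le S_k^2$, such that:

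(a) $|\psi(s)|\le C(1+|s|)^{-1}e^{|s|^2/(2q)}$ on $\mathbb C$, and $|\psi(s)|\ge cS_k^{-1}e^{S_k^2/(2q)}$ for $|s|=S_k$.

(b) $2\le\rho_2\psi\le7$ on $J$. For each $w\in Y=[\rho_2/5,\rho_2/3]$, the equation $w\psi(s)=1$ has $n$ solutions in $J$ at mutual distance at least $c$.

(c) For all large $k$ the following holds. Let $G$ be holomorphic on $\{\psi\ne0\}$ with $|G|\le\exp(|s|^2+|\psi|^{-2})$, and let $|G|\le\exp(-S_k^\kappa)$ on $J$. Then $|G|\le\exp(-S_k^3)$ on $\{|s|\le S_k,\ |\psi|\ge1/(4\rho_2)\}$.

It is essential below that $\kappa$ does not depend on $n$.

**Proof.** *Definition.* Let $p(s)=\frac2{\rho_2}(2+T_{2n}(s/\rho_1))$, where $T_{2n}$ is the Chebyshev polynomial. Let $a_0$ be the leading coefficient of $p$. Choose $r_0\ge\max(1,2\rho_1)$ such that $\frac12\le|p(s)|/(a_0|s|^{2n})\le2$ for $|s|\ge r_0$.

Let $M_0=2n+1$, and let $M$ be a large odd integer. For $k\ge1$, set
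$$M_k=M^{2^k},\qquad m_k=M_k-M_{k-1},\qquad S_k=\sqrt{qM_k},$$
$$a_k=\min_{r>0}r^{-M_k}e^{r^2/(2q)}=S_k^{-M_k}e^{M_k/2},\qquad r_k=(a_{k-1}/a_k)^{1/m_k}.$$
The minimum is attained at $r=S_k$. We have
$$\log(r_k/S_k)+\tfrac12=\big(\log a_{k-1}+M_{k-1}(\log S_k-\tfrac12)\big)/m_k,$$
which tends to zero uniformly in $k$ as $M\to\infty$. Fix $M$ so large that $0.6\le r_k/S_k\le0.61$, $r_k\ge100r_{k-1}$ and $m_k\ge10$ for all $k\ge1$. Define
$$\psi(s)=p(s)\prod_{k\ge1}\big(1+(s/r_k)^{m_k}\big).$$

*Part (b).* Each $m_k$ is even, so $\psi\ge p\ge2/\rho_2$ on $\mathbb R$. On $J$, the infinite product is at most $1.1$, and $\rho_2p$ runs between $2$ and $6$ on each of $2n$ consecutive intervals. Apply the intermediate value theorem on every second one.

*Part (a).* For $r\ge r_0$, let $\Psi(r)=a_0r^{2n}\prod_k\max(1,(r/r_k)^{m_k})$. This increasing function equals $a_kr^{M_k-1}$ on $[r_k,r_{k+1}]$. So $\Psi(r)\le r^{-1}e^{r^2/(2q)}$ for $r\ge r_1$, with equality at each $S_k$.

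For a given $s$, at most one $k\ge1$ has $|s|/r_k\in[1/2,2]$. For every other $k$, the modulus of the $k$th factor of $\psi$ is within a ratio $1\pm2^{-m_k}$ of the $k$th factor of $\Psi$. Hence $|\psi(s)|\le C\Psi(|s|)$. The remaining ratio is at least $1-1/e$ on
$$\Omega=\big\{|s|>r_0:\text{ for each }k\ge1,\ \big|\log(|s|/r_k)\big|>1/m_k\text{ or }|\arg s|<1/m_k\big\}.$$
Thus $|\psi|\ge c\Psi\ge c$ on $\Omega$. Since $\Omega$ contains the circles $|s|=S_k$, this proves (a).

*Part (c).* Put $S=S_k$ and $\tilde G=e^{-9S^2}G$. For any fixed $c>0$ and large $k$, we have $|\tilde G|\le1$ wherever $|s|\le eS$ and $|\psi|\ge c$. We first carry the smallness of $\tilde G$ from $J$ to the circle $|s|=S$.

Work in the variable $\xi=\log s$. Let $\varrho(\xi)$ be the distance from $\xi$ to the complement of $\exp^{-1}(\Omega)$, capped at $1$. Consider the path that runs along the real axis from $\xi_0=1+\log r_0$ to $\log S$, and then vertically to $\log S\pm\mathrm i\pi$. On the vertical parts, $\varrho\ge1/3$. On the real part,
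$$\varrho(\xi)\ge\min\Big(1,\ \tfrac12\min_{j\ge1}\max(|\xi-\log r_j|,1/m_j)\Big).$$
So, with absolute constants,
$$\int\frac{|d\xi|}{\varrho(\xi)}\le C\log S+C\sum_{j\le k}\log m_j\le C\log S.$$
The function $\varrho$ is $1$-Lipschitz. We can therefore traverse the path in at most $\kappa_0\log_2S$ steps $\xi\to\xi'$ with $|\xi'-\xi|\le\varrho(\xi)/5$, where $\kappa_0$ is absolute.

Suppose $|\tilde G|\le e^{-X}$ on the disc of radius $\varrho(\xi)/4$ around $\xi$. By the three-circles theorem, $|\tilde G|\le e^{-X/2}$ on the disc of radius $\varrho(\xi)/2$. That disc contains the disc of radius $\varrho(\xi')/4$ around $\xi'$.

To start the chain, note that $|\psi|\ge c$ on a fixed bounded domain that contains $J$ and the image of the first disc. The two-constants theorem gives $X=cS^\kappa$ on that disc. With $\kappa=\kappa_0+7$, we obtain $|\tilde G|\le\exp(-cS^7)$ on $|s|=S$.

Finally, the function $\log|\tilde G|+S^4\log(4e\rho_2|\psi|)$ is subharmonic on $\{|s|<S,\ 4e\rho_2|\psi|>1\}$. It is at most $0$ where $4e\rho_2|\psi|=1$, and at most $-cS^7+CS^6\le0$ on the circle. By the maximum principle, $\log|G|\le9S^2-S^4\le-S^3$ wherever $|s|\le S$ and $|\psi|\ge1/(4\rho_2)$. ∎

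By (4) and Lemma 1(b), $\alpha_t\le C(\log t)^\gamma$ for some $\gamma$ that depends only on $b$ and $d$. From now on, we fix $n$ with
$$(n-q)/(2\kappa)\ge\gamma+1\tag{7}$$
and take $\psi$ from Lemma 4. Let $u=w\psi(s)-1$ and $\eta=1/\psi$. Then the ridge $Z$ is the graph $w=\eta(s)$ over $\mathcal D'$. Parts (a) and (b), together with (1), show that $f_0\in\mathcal H$ and that $u$ takes both signs on $\mathcal D$.

### B.2 Extrapolation from the ridge

Let $h=e^{-|x|^2/2}F$ with $\|h\|\le1$. Expanding $F$ in $w$ around $\eta(s)$ gives
$$F=E+u^qQ,\qquad E=\sum_{j<q}G_j(s,z)(w-\eta(s))^j,\qquad G_j=\frac{\partial_w^jF(s,\eta(s),z)}{j!}.\tag{8}$$
The functions $G_j$ and $Q$ are holomorphic where $\psi(s)\ne0$. By (1) and Cauchy's estimates, $Q$ is bounded on each compact subset of that region. Likewise, $|G_j|\le C\exp(|s|^2+|\psi|^{-2})$ for bounded $z$. These bounds, and all those below, are uniform in $h$. We write $\|Q\|_Z$ and $\|Q\|_{\mathcal D}$ for supremum norms.

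**Lemma 5.** Let $\varepsilon\in(0,1)$ and let $X$ be large. If $|G_j|\le e^{-X}$ on $\mathcal D'$ for all $j<q$, then
$$\|Q\|_{\mathcal D}\le C_\varepsilon\big(\|Q\|_Z+X^{-\gamma-1}\big)^{1-\varepsilon}.$$

**Proof.** Let $S$ be the largest $S_k$ with $S_k^\kappa\le X$. Then $S\ge X^{1/(2\kappa)}$. Fix $w\in Y$ and a real $z$ in the box, and regard all functions as functions of $s$. By Lemma 4(c), $|E|\le Ce^{-S^3}$ wherever $|s|\le S$ and $|\psi|\ge1/(4\rho_2)$.

By Lemma 4(a) and the coarea formula, $|\psi|$ has a regular value $\chi\in[1/(4\rho_2),1/(2\rho_2)]$ whose level curve in $|s|\le S$ has length at most $e^{S^2}$. The set $\mathcal K=\{|s|\le S,\ |\psi|\le\chi\}$ avoids the circle $|s|=S$ and stays at distance at least $c$ from $J$.

Let $s_1,\dots,s_n$ be the solutions from Lemma 4(b), let $s_0$ be any other point of $J$, and put $\Pi(s)=\prod_{i=0}^n(s-s_i)$. The divided difference of $Q$ at these nodes is
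$$Q[s_0,\dots,s_n]=\frac1{2\pi\mathrm i}\Big(\oint_{|s|=S}-\oint_{\partial\mathcal K}\Big)\frac{F-E}{u^q\,\Pi}\,ds.$$
On the circle, $|F|\le Ce^{S^2/2}$ and $|u|^q\ge cS^{-q}e^{S^2/2}$. So the first integral is at most $CS^{q-n}$.

On $\mathcal K$, we have $|u|\ge1/2$. Hence $F/(u^q\Pi)$ is holomorphic near $\mathcal K$ and integrates to zero over $\partial\mathcal K$. The term with $E$ contributes at most $Ce^{S^2-S^3}$. By (7), the divided difference is therefore at most $CX^{-\gamma-1}$.

The points $(s_i,w,z)$ with $i\ge1$ lie on $Z$ and are separated. Lagrange interpolation with remainder gives
$$|Q(s,w,z)|\le C\big(\|Q\|_Z+X^{-\gamma-1}\big)\qquad\text{for }(s,z)\in\mathcal D',\ w\in Y.$$
Now fix $(s,z)\in\mathcal D'$ and apply the two-constants theorem to the entire function $w\mapsto Q(s,w,z)$ on a large disc. As the radius grows, the harmonic measure of $Y$ tends to one uniformly on $[-\rho_2,\rho_2]$. We fix a radius for which it exceeds $1-\varepsilon$. On that disc, $|Q|\le C_\varepsilon$, and the claim follows. ∎

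### B.3 Information collected along the ridge

We now run (2) on $f_0$. By Lemma 1(c), almost surely $|\mu_i-f_0|\le\frac12\alpha_i\sigma_i$ for all large $i$. Fix such a sample path. For large $i$ and all $x\in\mathcal D$, the selection rule gives
$$f_0(x)+\tfrac12\alpha_i\sigma_i(x)\le f_0(x_{i+1})+\tfrac32\alpha_i\tau_i.$$
Write $u_i=u(x_i)$. Since $-u^q\le f_0\le-cu^q$ on $\mathcal D$ and $Z$ is nonempty, we obtain
$$\sigma_i(x)\le3\tau_i+\frac{2u(x)^q}{\alpha_i},\qquad u_{i+1}^q\le C\alpha_i\tau_i,\qquad\sum_{i\le t}u_i^{2q}\le C\alpha_t^2I_t.\tag{9}$$

**Lemma 6.** Let $t$ be large and $L=\log t$. Uniformly over all $h$ with $\|h\|_{(t)}\le1$, the decomposition (8) satisfies
$$|G_j|\le Ct^{-1/(3q)}\ \text{ on }\mathcal D',\qquad\alpha_t\|Q\|_Z\le L^{-(d-1)/2+o(1)}.$$

**Proof.** We call a quantity *negligible* if it decays faster than every power of $L$.

*Step 1: the lower-order terms.* By Lemma 1(b), some $i\in[t/2,t]$ has $\tau_i\le t^{-1/3}$. We have $|h|\le\sigma_t\le\sigma_i$. So (9) gives $|F|\le Ct^{-1/3}$ on the strip $|w-\eta(s)|\le t^{-1/(3q)}$. The same bound holds there for $u^qQ$, and hence for $E$. Since $E$ is a polynomial of degree less than $q$ in $w-\eta(s)$, its coefficients satisfy $|G_j|\le Ct^{-(q-j)/(3q)}$. This proves the first claim.

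Let $t_1=\lceil t^{1/(4q)}\rceil$ and $t_2=\lfloor t^{1/(2q)}\rfloor$. Since $\sum_{k\le t}F(x_k)^2\le C$ and $t_2\,t^{-2/(3q)}\le1$,
$$\sum_{k\le t_2}u_k^{2q}Q(x_k)^2\le C.\tag{10}$$

*Step 2: an upper bound on a weighted regret.* The function $v\mapsto Q(s,\eta(s),z)$ is bounded and holomorphic on a fixed neighborhood of $\mathcal D'$, so its Chebyshev series converges geometrically. Truncating at degree $N=\lceil(\log L)^2\rceil$ in each variable gives a polynomial $P$ with negligible error. It suffices to bound $\|P\|_\infty=\max_{\mathcal D'}|P|$, which we may assume to be nonzero.

Write $v_k$ for the $(s,z)$-part of $x_k$. Define
$$V_i=\sum_{k\le i}u_k^q\,|P(v_k)|,\qquad\lambda_k=\max(k,t_1)^{-1/2}.$$
We claim that
$$\sum_{i=t_1}^{t_2}i^{-3/2}V_i\le C\sum_{k\le t_2}\lambda_ku_k^q|P(v_k)|\le C\sqrt L.\tag{11}$$
The first inequality follows by exchanging the sums. For the second, bound $|P(v_k)|$ by $|Q(x_k)|+C|u_k|$ plus a negligible term.

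Since $\sum_{k\le t_2}\lambda_k^2\le CL$, Cauchy–Schwarz and (10) bound the contribution of $Q$ by $C\sqrt L$. In the same way, (9) shows that the negligible term stays negligible. By Hölder's inequality and (9), the remaining contribution is negligible too:
$$\sum_{k\le t_2}\lambda_k|u_k|^{q+1}\le\Big(\sum_{k\le t_2}u_k^{2q}\Big)^{\frac{q+1}{2q}}\Big(\sum_k\lambda_k^{\frac{2q}{q-1}}\Big)^{\frac{q-1}{2q}}\le L^Ct_1^{-1/(2q)}.$$

*Step 3: a lower bound on $V_i$.* Let $m=\lfloor L/(\log L)^2\rfloor$. Let $\{v^\nu\}$ be the tensor grid in $\mathcal D'$ formed from the rescaled zeros of $T_m$, with Lagrange polynomials $\ell_\nu$. Then
$$\sum_\nu\ell_\nu^2\le2^{d-1}\ \text{ on }\mathcal D',\qquad\sum_\nu P(v^\nu)^2\ge\Big(\frac m{2N+1}\Big)^{d-1}\|P\|_\infty^2.\tag{12}$$
To see this in one variable, let $\hat T_j$ be the Chebyshev polynomials normalized for the arcsine law, so that $\hat T_j^2\le2$. The equal-weight quadrature rule on the zeros of $T_m$ is exact up to degree $2m-1$. Hence $\sum_\nu\ell_\nu^2=m^{-1}\sum_{j<m}\hat T_j^2$ and $\sum_\nu P(v^\nu)^2=m\|P\|_{L^2}^2$. Cauchy–Schwarz gives $\|P\|_\infty^2\le(2N+1)\|P\|_{L^2}^2$. These statements tensorize.

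Consider the test functions $h_\nu=e^{-|x|^2/2}u^{q/2}P\ell_\nu$. The polynomial $P\ell_\nu$ has degree at most $2m$ in each variable. By Bernstein's growth inequality, it is bounded on $\mathbb C^{d-1}$ by $C\|P\|_\infty\prod_j(C+C|[v]_j|)^{2m}$. Also $|u|^{q/2}\le C(1+|w|)^{q/2}e^{|s|^2/4}$. So (1) yields
$$\|h_\nu\|\le m^{Cm}\|P\|_\infty=t^{o(1)}\|P\|_\infty.$$

Call $i\in[t_1,t_2]$ *good* if $\tau_i\le i^{-1/4}$. For good $i$ we have $\alpha_i\tau_i\le1$. By Lemma 4(b), there is then a point $x\in\mathcal D$ above $v^\nu$ with $u(x)^q=\alpha_i\tau_i$. At this point, (9) gives $\sigma_i(x)\le5\tau_i$. By Lemma 1(a),
$$\|h_\nu\|_{(i)}^2\ge\frac{h_\nu(x)^2}{\sigma_i(x)^2}\ge c\,P(v^\nu)^2\,\frac{\alpha_i}{\tau_i}.$$
Summing over $\nu$ and using (12),
$$t^{o(1)}\|P\|_\infty^2+C\|P\|_\infty V_i\ge L^{d-1-o(1)}\|P\|_\infty^2\,\alpha_i/\tau_i.$$
Since $\alpha_i/\tau_i\ge t_1^{1/4}$, the first term can be absorbed. Thus, for good $i$,
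$$V_i\ge L^{d-1-o(1)}\|P\|_\infty\,\alpha_i/\tau_i.\tag{13}$$

*Step 4: summing over time.* Over the indices that are not good, $\sum1/i\le\sum\tau_i^2i^{-1/2}\le CI_tt_1^{-1/2}$. So $\sum_{\text{good}}1/i\ge cL$. With $U=\sum_{i=t_1}^{t_2}\tau_i^2/\alpha_i^2$, Hölder's inequality gives
$$\sum_{\text{good}}i^{-3/2}\frac{\alpha_i}{\tau_i}\ge\Big(\sum_{\text{good}}\frac1i\Big)^{3/2}U^{-1/2}\ge cL^{3/2}U^{-1/2}.\tag{14}$$

We bound $U$ in two ways. By (4), $\alpha_{t_1}\ge cb(t)$, so $U\le CI_t/b(t)^2$. By Lemma 1(b),
$$U\le C\sum_{i<t}\frac{I_{i+1}-I_i}{1+I_i}\le C\log(1+I_t).$$
Since $\alpha_t^2\le C(b(t)^2+I_t)$, it follows that $\alpha_t^2U\le L^{d+1+o(1)}$. Combining (11), (13) and (14),
$$\alpha_t\|P\|_\infty\le L^{-d+o(1)}(\alpha_t^2U)^{1/2}\le L^{-(d-1)/2+o(1)}.\qquad∎$$

**Proof of Proposition 1.** Let $t$ be large and $\|h\|_{(t)}\le1$. Since $d\ge2$, Lemma 6 gives $\|Q\|_Z\le L^{-1/3}/\alpha_t$. It also allows us to take $X=L/(4q)$ in Lemma 5. Using $\alpha_t\le CL^\gamma$ and a small fixed $\varepsilon$, we get
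$$\alpha_t\|Q\|_{\mathcal D}\le C\alpha_t^\varepsilon L^{-(1-\varepsilon)/3}\to0.$$
We take the supremum over $h$ in (8). By Lemma 1(a), uniformly on $\mathcal D$,
$$\alpha_t\sigma_t(x)\le C\alpha_tt^{-1/(3q)}+o(1)\,u(x)^q.$$
At $x=x_{t+1}$, the left side is at least $cu_{t+1}^q$ by (9). Hence $u_{t+1}^q\le C\alpha_tt^{-1/(3q)}\le t^{-1/(4q)}$ for large $t$. ∎

### B.4 Hiding the maximum

**Proof of Theorem 2.** Relabel the coordinates so that $[\theta]_1<1$. Choose an even $q$ with $1+1/q<[\theta]_1^{-2}$. Let $\mathbb P_0$ be the law of the run on the corresponding $f_0$.

By Proposition 1 and (9), the sum of $u_i^{2q+2}$ over $t<i\le2t$ is at most $t^{-1/(2q^2)}(\log t)^C$ for large $t$. Summing over dyadic blocks gives
$$\sum_{i\ge1}u_i^{2q+2}<\infty\qquad\mathbb P_0\text{-almost surely}.\tag{15}$$

Only countably many points are queried with positive probability. So we can fix $\bar x\in\mathcal D$ with $u(\bar x)>0$ that is $\mathbb P_0$-almost surely never queried. For $j\ge1$, define
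$$\Delta_j(x)=\bar c\,\exp\Big(-\sum_l\frac{[x]_l^2}{2[\theta]_l^2}\Big)\,u(x)^{q+1}\Big(1-\frac{|x-\bar x|^2}{\operatorname{diam}(\mathcal D)^2}\Big)^j.$$
The constant $\bar c$ is chosen so that $f_0(\bar x)+\Delta_j(\bar x)=1$, and it does not depend on $j$.

On $\mathbb C^d$, the function $|u|^{2q+2}$ is at most a polynomial in $|w|$ times $e^{(1+1/q)|s|^2}$. By Sec. 3.1 and the choice of $q$, we have $\Delta_j\in\mathcal H_\theta$. Hence $f_0+\Delta_j\in\mathcal H_\theta$.

As $j\to\infty$, $\Delta_j(x)\to0$ for every $x\in\mathcal D\setminus\{\bar x\}$, and $|\Delta_j|\le\bar c\,|u|^{q+1}$ on $\mathcal D$. By (15) and dominated convergence, $\sum_i\Delta_j(x_i)^2\to0$ almost surely under $\mathbb P_0$. Put $\varepsilon'=\varepsilon\min(1,\sigma)$. Fix $j$ so large that the event
$$\mathcal A=\Big\{\sum_{i\ge1}\Delta_j(x_i)^2\le\varepsilon'^2\Big\}$$
has $\mathbb P_0(\mathcal A)\ge1-\varepsilon/2$. We set $f=f_0+\Delta_j$ and write $\mathbb P_f$ for the law of the run on $f$.

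Let $\mathbb P'$ be the law of an auxiliary run. In this run, the $i$th observation has mean $f(x_i)$ if $\sum_{k\le i}\Delta_j(x_k)^2\le\varepsilon'^2$, and mean $f_0(x_i)$ otherwise. It agrees with the run on $f$ until $\mathcal A$ is violated, so $\mathbb P'(\mathcal A)=\mathbb P_f(\mathcal A)$.

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P')\le\varepsilon'^2/(2\sigma^2)$. Pinsker's inequality then gives
$$\mathbb P_f(\mathcal A)\ge\mathbb P_0(\mathcal A)-\varepsilon'/(2\sigma)\ge1-\varepsilon.$$
On $\mathcal A$, every query satisfies $f(x_i)\le\Delta_j(x_i)\le\varepsilon$, whereas $f(\bar x)=1$. ∎
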